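# Consistent Encoder-Decoder Learning Needs an Unbounded Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder-decoder scheme that is consistent for the cross-entropy risk must learn a representation that is asymptotically information sufficient (IS). The information bottleneck principle asks that this representation also be small. We show that the two requirements are incompatible. For every consistent scheme there is a noiseless binary task, with a one-bit IS encoder, on which the information that the learned representation keeps about the input is almost surely unbounded. It even exceeds any prescribed decreasing function of the information loss infinitely often. Conversely, one scheme approaches the minimal bottleneck infinitely often on every model. We then determine which prior knowledge, expressed as a countable family of approximately IS encoders, removes the obstruction. If the family is universal Glivenko–Cantelli, a consistent scheme can be asymptotically minimal on all the models it describes. Otherwise no consistent scheme can keep its bottleneck bounded on the one-bit models among them. Finally, for a known input distribution, we characterize all asymptotic bottleneck guarantees that are compatible with consistency.

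## I. Introduction

A classifier with an encoder-decoder design maps an observation $X$ to a latent variable $U$ and predicts the label $Y$ from $U$. Two properties are expected of $U$. It should be sufficient, so that it loses no information about $Y$, and it should be minimal, so that it keeps nothing else about $X$. The information bottleneck (IB) method [2], [3] trades one property against the other, and several training objectives are designed to approach a minimal sufficient statistic [4], [5].

Our starting point is the work of Silva, Faraggi, Ramirez, Egaña and Pavez [1], from which two results matter here. First, they prove that a scheme is consistent for the cross entropy exactly when its encoder is asymptotically IS and its decoder learns the latent posterior [1, Th. 7]. Second, they prove that vector quantizers (VQs) and the deterministic IB method achieve an arbitrarily small information loss with finitely many bits [1, Lemmas 4 and 5]. The second result assumes that the model is known. The natural strengthening is a scheme that does both from data: it is consistent on every model, and it spends few bits whenever few bits are sufficient.

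To our knowledge, the existence of such a scheme has not been settled. The finite-sample analysis of the IB method in [6] concerns finite input alphabets. The infinite bottleneck observed in [7] comes from deterministic networks with continuous inputs, and quantization or noise removes it. The distinction between sufficiency and minimality in [8] is made at the population level. Classical slow-rate theorems [9] say that learning may take arbitrarily long, which leaves open whether the learned representation eventually stays small.

### A. Contributions

Our first main result (Theorem 1) shows that the strengthening is false, even if minimality is relaxed to boundedness. It holds for every architecture and training rule, for stochastic encoders, and when the input distribution is known. For schemes that learn simple models at a polynomial rate, we obtain the exact logarithmic growth that is forced on a one-bit task (Corollary 1). Theorem 2 shows what survives: the minimal bottleneck is universally attainable as a limit inferior.

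Our second main result (Theorem 3) is a dichotomy for prior IS knowledge of the kind studied in [1]. Either exact asymptotic minimality is attainable, or boundedness is not. The dividing line is the universal Glivenko–Cantelli property. As a consequence, an encoder family that permits compression has the worst possible max-min expressiveness gap (Corollary 2). Theorem 4 describes all attainable guarantees when the input distribution is fixed.

The proofs use several earlier ideas. Making a deterministic labeling look like noise is standard in lower bounds such as [9]. That complexity can be inferred from below but not from above is the theme of Donoho [10]. Topological criteria for testing are due to Dembo and Peres [11], and searching a countable list of hypotheses goes back to Cover [12]. Theorem 3 relies on van Handel's description of universal Glivenko–Cantelli classes [13].

### B. Organization

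Section II gives the definitions. Section III presents the lower bound, and Section IV its universal counterpart. Section V treats prior IS knowledge, and Section VI a known input distribution. Section VII concludes. The proofs are in the Appendices.

## II. Preliminaries

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{1,\dots,M\}$ with $M\ge2$. A model is a law $\mu$ of $(X,Y)$. Its posterior $p(x)=\mu_{Y|X}(\cdot|x)$ is a vector in the simplex $\mathcal P(\mathcal Y)$, whose vertices are $e_1,\dots,e_M$. Logarithms are natural. The entropy of a law that is not purely atomic is $+\infty$.

### A. Sufficiency and Minimality

An encoder is a Markov kernel from $\mathcal X$ to a standard Borel space. Its output $U$ forms a Markov chain $Y\to X\to U$. The encoder is IS if its mutual information loss $I(X;Y|U)$ is zero, which means that $p(X)$ is almost surely (a.s.) a function of $U$. A VQ is a deterministic encoder with finitely many values.

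**Definition 1.** The *minimal bottleneck* of a model is $H^*(\mu)\equiv H(p(X))$.

This is the least value of $I(X;U)$ over IS encoders, and $U=p(X)$ attains it.

### B. Learning Schemes

A scheme assigns to each i.i.d. sample $S_n=((X_i,Y_i))_{i\le n}$, measurably, an encoder and a decoder $v_n(\cdot|u)\in\mathcal P(\mathcal Y)$. Let $U_n$ be the output of this encoder on a fresh pair $(X,Y)$. With $S_n$ held fixed, define

$$B_n\equiv I(X;U_n),\qquad L_n\equiv I(X;Y|U_n),\qquad R_n\equiv\mathbb E\,D\big(p(X)\,\|\,v_n(\cdot|U_n)\big).$$

These functions of $S_n$ are the bottleneck, the information loss, and the excess cross entropy over $H(Y|X)$. For a deterministic encoder, $B_n=H(U_n)$. As in [1, Th. 7],

$$R_n=L_n+\mathbb E\,D\big(\mu_{Y|U_n}(\cdot|U_n)\,\|\,v_n(\cdot|U_n)\big).\tag{1}$$

**Definition 2.** A scheme is *strongly consistent* if $R_n\to0$ a.s. on every model, and *weakly consistent* if $R_n\to0$ in probability on every model. It is *minimal on* $\mu$ if $B_n\to H^*(\mu)$ a.s. under $\mu$.

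A consistent scheme cannot do better than $H^*$.

**Lemma 1.**

- a) If $\nu_j\to\nu$ weakly as laws on $\mathcal P(\mathcal Y)$, then $\liminf_j H(\nu_j)\ge H(\nu)$.
- b) Along any sequence of encoder-decoder pairs with $R_n\to0$, we have $\liminf B_n\ge H^*(\mu)$.

(See Appendix E for the proof.)

### C. Models with a Fixed Input Distribution

For a probability $\lambda$ on $\mathcal X$, let $\mathcal P_\lambda$ be the set of models with $\mu_X=\lambda$, identified with their posteriors. We give it the weak\* topology, in which $p_i\to p$ if $\int\varphi p_i\,d\lambda\to\int\varphi p\,d\lambda$ for all $\varphi\in L^1(\lambda)$. This space is compact and metrizable.

## III. Consistency Forces an Unbounded Bottleneck

The main result of this section applies to every posterior law with finite support, apart from those for which $X$ and $Y$ are independent.

**Theorem 1.** Let $\lambda$ be non-atomic. Let $\nu$ be a finitely supported law on $\mathcal P(\mathcal Y)$ that is not a point mass. Let $g:[0,\infty)\to[0,\infty]$ be non-increasing, and finite on $(0,\infty)$.

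If a scheme is weakly consistent on $\mathcal P_\lambda$, then there are a model in $\mathcal P_\lambda$ with $p(X)\sim\nu$ and deterministic sample sizes $n_N\ge N$ with the following property. Almost surely, for all large $N$ and $n=n_N$:

- i) $B_n\ge N+g(L_n)$;
- ii) no value of $U_n$ has probability greater than $1/N$.

In particular, $\limsup_n B_n=\infty$ a.s., although $H^*(\mu)=H(\nu)<\infty$.

(See Appendix A for the proof.)

Remarks on Theorem 1:

- i) If $\nu$ is uniform on $\{e_1,e_2\}$, the label is a function of $X$ and one bit is IS.
- ii) For a known model, rounding $p(X)$ to a grid gives loss $\epsilon$ with $O(\log(1/\epsilon))$ nats for fixed $M$; see [14] for the optimal power law. Since $g$ is arbitrary, no such relation holds for the encoders of a consistent scheme.
- iii) By part ii), the growth is not confined to a rare set of inputs. Every cell of a learned VQ becomes small.
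- iv) In a multilayer architecture, the result can be applied with the output of the network as $U_n$. By data processing, the bottleneck of every layer is then unbounded on the same model.

The same argument quantifies the growth for schemes that learn simple models quickly.

**Corollary 1.** Let $d=1$, $M=2$ and $\alpha>0$, and let $\lambda$ be uniform on $[0,1]$. Suppose that $n^\alpha R_n$ is bounded in probability on every model in $\mathcal P_\lambda$ with a piecewise affine posterior. Then, on some noiseless model in $\mathcal P_\lambda$,

$$\limsup_{n\to\infty}\frac{B_n}{\log n}\ge\frac\alpha2\quad\text{a.s.}$$

The constant is optimal. Any such scheme can be modified so that it keeps its rate and satisfies $B_n\le\frac\alpha2\log n+1$ on every model.

## IV. What Can Be Achieved on Every Model

Theorem 1 concerns a subsequence of sample sizes and gives no growth rate in $n$. Neither limitation can be removed.

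**Theorem 2.** Let $K_n\to\infty$ be positive integers. There is a strongly consistent scheme whose $n$-th encoder is a VQ with at most $K_n$ cells, and which satisfies

$$\liminf_{n\to\infty}B_n=H^*(\mu)\quad\text{a.s. on every model }\mu.$$

(See Appendix B for the proof.)

Remarks on Theorem 2:

- i) On the model that Theorem 1 associates with this scheme, the bottleneck oscillates forever, with limit inferior $H^*$ and limit superior $\infty$.
- ii) The obstruction is tied to exact consistency. For each fixed $\epsilon>0$, a simpler scheme has $\limsup R_n\le\epsilon$ and $\limsup B_n\le H^*(\mu)$ a.s. on every model (Appendix B).

## V. IS Knowledge That Restores Compression

Let $\{\eta_\theta:\theta\in\Theta\}$ be a nonempty countable family of deterministic encoders. The prior knowledge that this family is adequate for the task means that $\mu$ belongs to

$$\overline{\mathcal P}_\Theta\equiv\Big\{\mu:\ \inf_{\theta\in\Theta}I(X;Y|\eta_\theta(X))=0\Big\}.$$

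By [1, Th. 5], these are the models at divergence zero from the union of the IS classes of the $\eta_\theta$. We ask for a scheme that compresses when this knowledge is correct and remains consistent when it is not. The scheme may use encoders outside the family.

Let $\mathcal C_\Theta=\bigcup_\theta\sigma(\eta_\theta)$, and let $\hat\mu_n$ be the empirical law of $X_1,\dots,X_n$.

**Definition 3.** The family is *universal Glivenko–Cantelli* (GC) if, for every input law $\mu_X$,

$$\sup_{C\in\mathcal C_\Theta}|\hat\mu_n(C)-\mu_X(C)|\to0\quad\text{a.s.}\tag{2}$$

Equivalently, the empirical law of $\eta_\theta(X)$ converges in total variation, uniformly in $\theta$. No rate is required.

**Theorem 3.** The following statements are equivalent.

- i) The family is GC.
- ii) Some strongly consistent VQ scheme is minimal on every model in $\overline{\mathcal P}_\Theta$.
- iii) Some weakly consistent scheme has $\mathbb P(\limsup_nB_n<\infty)>0$ on every model in $\overline{\mathcal P}_\Theta$ with $H^*\le\log2$.

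Moreover, given GC families $\Theta_1,\Theta_2,\dots$, a single strongly consistent VQ scheme is minimal on $\bigcup_m\overline{\mathcal P}_{\Theta_m}$.

(See Appendix C for the proof.)

Interpretations of Theorem 3:

- i) There is no intermediate case. A bounded bottleneck on the one-bit models already implies that exact minimality is attainable on the whole class.
- ii) A family of VQs with a bounded number of cells, all taken from a Vapnik–Chervonenkis class, is GC. Hence one scheme is minimal on all models for which some finite decision tree with rational thresholds is IS.
- iii) The constant encoder is GC. Thus one scheme is minimal on all zero-bit models, while no consistent scheme is minimal on all one-bit models.
- iv) The feature selectors, linear projectors and permutation-invariant encoders of [1] are not GC, since a Gaussian input gives them a non-atomic latent law. Knowing that one of them is IS does not restore compression.

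In [1], the expressiveness of a family is measured by the max-min gap

$$\delta(\Theta)=\sup_\mu\inf_{\theta\in\Theta}I(X;Y|\eta_\theta(X))\in[0,\log M],$$

and the goal is $\delta(\Theta)=0$. Compression requires the opposite extreme.

**Corollary 2.** If the statements of Theorem 3 hold, then $\delta(\Theta)=\log M$.

## VI. Attainable Guarantees for a Known Input Distribution

When $\mu_X=\lambda$ is fixed, we can treat an arbitrary model-dependent target for the bottleneck.

**Theorem 4.** For any probability $\lambda$ on $\mathcal X$ and any function $b:\mathcal P_\lambda\to[0,\infty]$, the following statements are equivalent.

- i) Some scheme that is weakly consistent on $\mathcal P_\lambda$ has $\limsup_nB_n\le b(p)$ a.s. for every $p\in\mathcal P_\lambda$.
- ii) Some VQ scheme that is strongly consistent on all models has the same guarantee.
- iii) For every $t>0$, the set $\{b<t\}$ is covered by countably many weak\*-closed subsets of $\mathcal P_\lambda$ on which $H^*\le t$.

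(See Appendix D for the proof.)

Remarks on Theorem 4:

- i) A scheme pays for the weak\* limits of the models on which it compresses. Finely interleaved deterministic labels converge to noisy posteriors, and these may have $H^*=\infty$.
- ii) If $\mathcal K\subset\mathcal P_\lambda$ is compact in $L^1(\lambda)$, then so is $\mathcal K\cap\{H^*\le t\}$, by Lemma 1 a). This set is therefore weak\*-closed. Hence minimality is attainable on any countable union of $L^1$-compact classes, and so on almost every model under any fixed Borel prior on $\mathcal P_\lambda$.

## VII. Summary and Discussion

We have determined how far the consistency theorem and the compression lemmas of [1] can be combined.

- Without prior knowledge, the minimal bottleneck is attainable as a limit inferior, while the limit superior is infinite on some one-bit model.
- With IS knowledge given by a countable encoder family, minimality is attainable exactly for GC families. All of these have the largest possible expressiveness gap.
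- With a known input distribution, the attainable guarantees are determined by the values of $H^*$ on weak\* closures.

These statements are asymptotic. The unfavorable model depends on the scheme, and the last remark of Section VI shows that it must. We leave open the description of the uncountable encoder families that permit compression when one of their members is assumed to be exactly IS.

## Appendix A. Proof of Theorem 1

### A. Preliminaries

On $\mathcal P_\lambda$, the joint law of $(X,U)$ for a fixed encoder does not depend on $p$. Hence $B_n$ is the same function of the sample for all models in $\mathcal P_\lambda$.

**Lemma 2.** Let $p_i\to p$ in $\mathcal P_\lambda$.

- a) $\mathbb P_{p_i}(S_n\in A)\to\mathbb P_p(S_n\in A)$ for every $n$ and every measurable $A$.
- b) For every encoder with $I(X;U)<\infty$, we have $H_{p_i}(Y|U)\to H_p(Y|U)$.

*Proof.* a) Fix labels $y_1,\dots,y_n$. The sample density $\prod_kp_i(x_k)_{y_k}$ with respect to $\lambda^n$ is bounded by one. Its integral against a product $\prod_k\varphi_k(x_k)$ of integrable functions converges. Such products span a dense subspace of $L^1(\lambda^n)$, which gives the claim.

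b) Since $I(X;U)<\infty$, the law of $(X,U)$ has a density $k(x,u)$ with respect to the product of its marginals. The posterior of $Y$ given $U=u$ is $\int p_i(x)k(x,u)\,d\lambda(x)$. It converges for almost every $u$, because $k(\cdot,u)\in L^1(\lambda)$. Bounded convergence finishes the proof. ∎

### B. Main Argument

*Step 1: soft partitions.* Let $\nu$ give masses $a_1,\dots,a_K>0$ to distinct points $q_1,\dots,q_K$, where $K\ge2$. Let $\mathcal W$ be the set of measurable maps $w$ from $\mathcal X$ to the probability vectors of length $K$ that satisfy $\int w\,d\lambda=a$. It is compact and metrizable in the weak\* topology. The map $w\mapsto p_w=\sum_kw_kq_k$ is continuous.

Let $\mathcal W_0\subset\mathcal W$ consist of the maps whose values are vertices, that is, the ordinary partitions. For $w\in\mathcal W_0$ we have $p_w(X)\sim\nu$.

The set $\mathcal W_0$ is dense. Given $w\in\mathcal W$ and a finite partition of $\mathcal X$, use non-atomicity to cut each cell $D$ into pieces of masses $\int_Dw_k\,d\lambda$. The resulting element of $\mathcal W_0$ has the same integral as $w$ on every cell, and simple functions are dense in $L^1(\lambda)$.

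It is also a $G_\delta$ set. The functional $\int\|w\|_2^2\,d\lambda$ is lower semicontinuous, and

$$\mathcal W_0=\bigcap_j\Big\{w:\int\|w\|_2^2\,d\lambda>1-1/j\Big\}.$$

For an encoder with output $U$, put

$$\ell_w(U)=H_{p_w}(Y|U)-\sum_ka_kH(q_k).$$

When $w\in\mathcal W_0$, this equals $I(X;Y|U)$.

*Step 2: a dense set of models that need many bits.* Choose a Borel map $T:\mathcal X\to[0,1]$ that is uniform under $\lambda$, and set

$$w_1(x)=a+\min(a_1,a_2)\,\big(T(x)-\tfrac12\big)\,(1,-1,0,\dots,0).$$

Call $w=(1-t)w_0+tw_1$ a *witness* if $w_0\in\mathcal W_0$ and $0<t<1$. Witnesses are dense in $\mathcal W$.

Fix a witness $w$. All its coordinates are positive, so strict concavity of the entropy gives $H_{p_w}(Y|X)>\sum_ka_kH(q_k)$. Hence there is a rational $\gamma>0$ with

$$\ell_w(U)>\gamma\quad\text{for every encoder.}\tag{3}$$

Choose $y$ with $q_1(y)\ne q_2(y)$, and put $Z=p_w(X)_y$ and $\hat Z=v_n(y|U_n)$. On each cell of $w_0$, the variable $Z$ is an affine function of $T$ with nonzero slope. So $Z$ has a density bounded by some $\kappa<\infty$. Pinsker's inequality gives $\mathbb E(Z-\hat Z)^2\le R_n/2$. By data processing and Shannon's lower bound for quadratic distortion,

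$$B_n\ge I(Z;\hat Z)\ge-\log\kappa-\tfrac12\log(\pi eR_n).\tag{4}$$

Suppose that a value of $U_n$ has probability $s$. On that event $\hat Z$ is constant, and $Z$ has a sub-density of mass $s$ bounded by $\kappa$. Its second moment about any point is at least $s^3/(12\kappa^2)$. Therefore

$$s^3\le6\kappa^2R_n.\tag{5}$$

*Step 3: open dense sets.* For $w\in\mathcal W$, let $A_{n,N}(w)$ be the set of samples of size $n$ that satisfy both of the following conditions:

- no value of $U_n$ has probability greater than $1/N$;
- either $B_n=\infty$, or there is a rational $\gamma>0$ with $\ell_w(U_n)>\gamma$ and $B_n\ge N+g(\gamma)$.

Write $\mathbb P_w$ for the law of the data under $p_w$, and define

$$O_N=\big\{w:\ \mathbb P_w(A_{n,N}(w))>1-2^{-N}\text{ for some }n\ge N\big\}.$$

On a witness, $R_n\to0$ in probability. By (3)–(5), $O_N$ contains every witness, so it is dense.

To see that $O_N$ is open, let $w^i\to w$. By Lemma 2 b), each sample in $A_{n,N}(w)$ belongs to $A_{n,N}(w^i)$ for all large $i$. So the increasing sets $A^J=\bigcap_{i\ge J}A_{n,N}(w^i)$ cover $A_{n,N}(w)$. By Lemma 2 a),

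$$\liminf_i\mathbb P_{w^i}(A_{n,N}(w^i))\ge\sup_J\mathbb P_w(A^J)\ge\mathbb P_w(A_{n,N}(w)).$$

Thus $w\mapsto\mathbb P_w(A_{n,N}(w))$ is lower semicontinuous, and $O_N$ is open.

*Step 4: conclusion.* By Baire's theorem there is $w\in\mathcal W_0\cap\bigcap_NO_N$. Let $n_N\ge N$ be a sample size that shows $w\in O_N$. By the Borel–Cantelli lemma, a.s. $S_{n_N}\in A_{n_N,N}(w)$ for all large $N$. On this model $\ell_w(U_n)=L_n$, and $L_n>\gamma$ implies $g(L_n)\le g(\gamma)$. Both claims follow. ∎

### C. Proof of Corollary 1

Take $\nu$ uniform on $\{e_1,e_2\}$ and $T(x)=x$. Use only those witnesses for which the cells of $w_0$ are finite unions of intervals. They are still dense, and their posteriors are piecewise affine. The argument above uses consistency only on witnesses.

By (4) and the assumed rate, on each witness the event $B_n\ge(\alpha/2-1/N)\log n$ has probability tending to one. This event does not depend on $w$. Adding it to the definition of $A_{n,N}(w)$ proves the lower bound.

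For the upper bound, write the prediction of the scheme as $q=(\cos^2\beta,\sin^2\beta)$. Divide $[0,\pi/2]$ into $k=\lceil n^{\alpha/2}\rceil$ equal intervals, and replace $\beta$ by the midpoint of its interval. Use the resulting vector $q'$ as both latent variable and prediction. Then $B_n\le\log k$, and

$$q_y\le4q'_y,\qquad\sum_y\big(\sqrt{q_y}-\sqrt{q'_y}\big)^2\le k^{-2}.$$

Let $\phi(a,b)=a\log(a/b)-a+b$, so that $(\sqrt a-\sqrt b)^2\le\phi(a,b)\le(a-b)^2/b$. If $p_y\le16q'_y$, then

$$\phi(p_y,q'_y)\le25\big(\sqrt{p_y}-\sqrt{q'_y}\big)^2\le50\,\phi(p_y,q_y)+50\big(\sqrt{q_y}-\sqrt{q'_y}\big)^2.$$

Otherwise $p_y>4q_y$, and $\phi(p_y,q'_y)\le2p_y\log(p_y/q_y)\le8\,\phi(p_y,q_y)$. Summing over $y$ gives $D(p\|q')\le50\,(D(p\|q)+n^{-\alpha})$, so the rate is preserved. ∎

## Appendix B. Proof of Theorem 2

We prove a more general statement, which is also used for Theorems 3 and 4. A *certificate* is a sequence of statistics $h_n(S_n)\in[0,\infty]$ such that $\liminf_nh_n\ge H^*(\mu)$ a.s. on every model $\mu$.

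**Lemma 3.** Let $h^1,h^2,\dots$ be certificates, and let $K_n\to\infty$. There is a strongly consistent VQ scheme, with at most $K_n$ cells, such that a.s. on every model

$$\liminf_nB_n=H^*(\mu),\qquad\limsup_nB_n\le\inf_m\limsup_nh^m_n.$$

Theorem 2 is the case $h^m_n\equiv\infty$.

*Proof. Step 1: a finite set of candidate encoders.* The partitioning regression estimate is strongly consistent for bounded responses and every input law [15, Ch. 23]. Apply it to the label indicators in the first $\lfloor n/2\rfloor$ observations, and project the result onto the simplex.

Round this estimate to a deterministic finite set $G_n\subset\mathcal P(\mathcal Y)$. Choose these sets with covering radius tending to zero and $|G_n|\le\min(K_n,1+\log n)$. We obtain a $G_n$-valued function $Z_n$ of $X$ with

$$\mathbb E\|Z_n-p(X)\|_1\to0\quad\text{a.s.}\tag{6}$$

In this proof, hats denote empirical quantities computed from the remaining observations. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for all large $n$, every empirical probability of a value of $(Z_n,Y)$ is within $n^{-1/3}$ of the true one. Fix a realization for which this property, (6), and all the certificate inequalities hold.

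The candidates are the encoders $U=c(Z_n)$ with $c:G_n\to G_n$. Put $\gamma_n=|G_n|n^{-1/3}$. For large $n$ and all $c$, we have $|\hat\mu(u,y)-\mu(u,y)|\le\gamma_n$. Since $|G_n|\le1+\log n$, uniformly in $c$,

$$\hat H(U)-H(U)\to0,\qquad\hat{\mathbb E}\|Z_n-U\|_1-\mathbb E\|Z_n-U\|_1\to0.\tag{7}$$

Use the decoder

$$v(y|u)=\frac{\hat\mu(u,y)+\gamma_n}{\hat\mu(u)+M\gamma_n}.$$

It satisfies $\mu(y|u)/v(y|u)\le1+2M\gamma_n/\mu(u)$. So the decoder term in (1) is at most $2M|G_n|\gamma_n$, which tends to zero.

Let $\omega$ be a concave modulus of continuity of the entropy on $\mathcal P(\mathcal Y)$. Since $\mu_{Y|U}(\cdot|U)=\mathbb E[p(X)|U]$,

$$I(X;Y|U)\le\omega\big(\mathbb E\|p(X)-\mathbb E[p(X)|U]\|_1\big)\le\omega\big(2\,\mathbb E\|p(X)-U\|_1\big).\tag{8}$$

Consequently $R_n\to0$ for any sequence of candidates whose *empirical distortion* $\hat{\mathbb E}\|Z_n-U\|_1$ tends to zero.

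*Step 2: every budget above $H^*$ suffices.* For $t>0$, let $\epsilon_n(t)$ be the least empirical distortion of a candidate with $\hat H(U)\le t$. We claim that

$$t>H^*(\mu)\quad\Longrightarrow\quad\epsilon_n(t)\to0.\tag{9}$$

In this case $p(X)$ is purely atomic. Given $\zeta>0$, choose atoms $q_1,\dots,q_k$ of total mass at least $1-\zeta$. Surround them by disjoint balls whose boundaries carry no mass. Let $c_0$ map the $i$-th ball to $q_i$, and all other points to $q_1$.

The map $c_0$ is a.s. continuous at $p(X)$. By (6), $c_0(Z_n)\to c_0(p(X))$ in $\mu_X$-probability. Hence

$$H(c_0(Z_n))\to H(c_0(p(X)))\le H^*<t,\qquad\limsup_n\mathbb E\|Z_n-c_0(Z_n)\|_1\le2\zeta.$$

Rounding the values of $c_0$ to $G_n$ does not increase the entropy and adds $o(1)$ to the distortion. With (7), this proves (9).

*Step 3: choosing the budget.* Enumerate as $(m_j,s_j,t_j)$, $j\ge1$, all triples with $m\in\mathbb N$ and rationals $0<s<t$.

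- The index $j$ is *eligible* at time $n$ if $j\le n$ and $\epsilon_n(t_j)\le1/j$.
- It is *active* at time $n$ if it is eligible and, in addition, either $h^{m_j}_n\le s_j$ or $n$ is the first time at which it is eligible.

Both properties are determined by $S_n$. If some index is active, the scheme takes an active index with the smallest $t_j$ and uses a candidate attaining $\epsilon_n(t_j)$. Ties are broken in a fixed order. If no index is active, it uses $U_n=Z_n$.

*Step 4: consistency.* If $j$ is active infinitely often, then $H^*\le\liminf_nh^{m_j}_n\le s_j<t_j$. So $\epsilon_n(t_j)\to0$ by (9). For fixed $J$, the indices $j\le J$ therefore contribute a vanishing empirical distortion, and the indices $j>J$ contribute at most $1/J$. The empirical distortion of the scheme tends to zero, and Step 1 gives $R_n\to0$.

*Step 5: the bottleneck.* Suppose that $\limsup_nh^m_n<s<t$ with $s,t$ rational. Then $t>H^*$, so by (9) the triple $(m,s,t)$ is active for all large $n$. By (7), $\limsup_nB_n\le t$. This proves the second assertion.

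Every rational $t>H^*$ equals $t_j$ for infinitely many $j$. By (9), each such $j$ is active at some time $n\ge j$. Hence $\liminf_nB_n\le H^*$, and Lemma 1 b) gives equality. ∎

For remark ii) of Section IV, choose $\zeta>0$ with $\omega(2\zeta)\le\epsilon$. Use the candidate of least empirical entropy among those with empirical distortion at most $\zeta$. The two claims follow from (1) and (6)–(9).

## Appendix C. Proof of Theorem 3

### A. Preliminaries

We use the following case of the main theorem of van Handel [13].

**Lemma 4** ([13])**.** For a countable family $\mathcal C$ of Borel subsets of $\mathbb R^d$, the following statements are equivalent.

- a) $\sup_{C\in\mathcal C}|\hat\mu_n(C)-\mu_X(C)|\to0$ a.s. for every $\mu_X$.
- b) $\{\mathbf 1_C:C\in\mathcal C\}$ is totally bounded in $L^1(\mu_X)$ for every $\mu_X$.
- c) There is no sequence $C_1,C_2,\dots$ in $\mathcal C$ for which $x\mapsto(\mathbf 1_{C_j}(x))_j$ maps onto $\{0,1\}^{\mathbb N}$.

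For each $\theta$, choose a countable algebra that generates $\sigma(\eta_\theta)$, and let $\mathcal C$ be the union of these algebras. Every set in $\mathcal C_\Theta$ can be approximated by sets in $\mathcal C$ under any finite measure, in particular under $\hat\mu_n+\mu_X$. So the supremum in (2) is unchanged when it is taken over $\mathcal C$. If the family is GC, it also follows that $\mathcal C_\Theta$ is totally bounded in every $L^1(\mu_X)$.

Let $D_1,D_2,\dots$ enumerate a countable algebra that generates the Borel sets of $\mathcal X$. From here on, hats refer to the whole sample $S_n$.

### B. Statement i) Implies ii)

Let $\mathcal F$ be the set of maps $v\circ\eta_\theta$, where $\theta\in\Theta$ and $v$ is measurable with values in $\mathcal P(\mathcal Y)$. Define

$$h_n=\min\Big\{\hat H(f(X)):\ f\in\mathcal F,\ \max_{j\le n}\big\|\hat{\mathbb E}\big[\mathbf 1_{D_j}(X)(e_Y-f(X))\big]\big\|_\infty\le n^{-1/3}\Big\},\tag{10}$$

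with $\min\emptyset=\infty$. For fixed $\theta$, this problem depends only on the labels, the indicators $\mathbf 1_{D_j}(X_i)$, and the equalities among the $\eta_\theta(X_i)$. So $h_n$ is measurable. A finite minimum is attained, because an empirical entropy has finitely many possible values.

*The sequence $h_n$ is a certificate.* Let $\mu$ be any model. If $\mu_X(D_j)>0$, the observations that fall in $D_j$ are i.i.d. with law $\mu_X(\cdot|D_j)$. Applying (2) to this law shows that a.s.

$$\sup_{C\in\mathcal C_\Theta}|(\hat\mu_n-\mu_X)(C\cap D_j)|\to0.$$

The same holds trivially if $\mu_X(D_j)=0$. Each coordinate of $f\in\mathcal F$ has the form $f_y=\int_0^1\mathbf 1_{\{f_y>r\}}\,dr$, with level sets in $\mathcal C_\Theta$. This has two consequences. First, a.s. for every $j$,

$$\sup_{f\in\mathcal F}\big\|\hat{\mathbb E}[\mathbf 1_{D_j}f]-\mathbb E[\mathbf 1_{D_j}f]\big\|_\infty\to0.\tag{11}$$

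Second, $\mathcal F$ is totally bounded in $L^1(\mu_X)$, since its coordinates lie in the closed convex hull of a totally bounded set.

Fix a realization that satisfies (2), (11), and the law of large numbers for each $\mathbf 1_{D_j}(X)e_Y$. Suppose that $h_n\le t<\infty$ along a subsequence, with minimizers $f_n$. Along a further subsequence, $f_n$ converges in $L^1(\mu_X)$ to some $f$. By (10) and (11), $\mathbb E[\mathbf 1_{D_j}f]=\mathbb E[\mathbf 1_{D_j}p]$ for all $j$. Hence $f=p$ almost everywhere.

By (2), the empirical and true laws of $f_n(X)$ differ by $o(1)$ in total variation. So the empirical law of $f_n(X)$ converges weakly to the law of $p(X)$. Lemma 1 a) gives $H^*(\mu)\le t$, as required.

*The certificate is tight on $\overline{\mathcal P}_\Theta$.* Let $\mu\in\overline{\mathcal P}_\Theta$ with $H^*(\mu)<\infty$, and let $\nu$ be the law of $p(X)$. Choose $\theta_l$ with $I(X;Y|\eta_{\theta_l}(X))\to0$. By Pinsker's inequality, the maps $f^l=\mathbb E[p(X)|\eta_{\theta_l}(X)]$, which belong to $\mathcal F$, converge to $p$ in $L^1(\mu_X)$. After passing to a subsequence, a.s. $f^l(X_i)\to p(X_i)$ for every $i$.

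Given $n$, round $f^l$ to the nearest point of the finite set $\{p(X_1),\dots,p(X_n)\}$. For large $l$, the result is a member of $\mathcal F$ that agrees with $p$ on the sample. By Hoeffding's inequality and the Borel–Cantelli lemma, $p$ satisfies the constraint in (10) for all large $n$. Gibbs' inequality and the law of large numbers then give

$$h_n\le\hat H(p(X))\le-\frac1n\sum_{i=1}^n\log\nu(\{p(X_i)\})\to H^*(\mu)\quad\text{a.s.}$$

Apply Lemma 3 with one such certificate for each GC family. This proves ii) and the last assertion of the theorem. When $H^*(\mu)=\infty$, minimality follows directly from Lemma 1 b).

### C. The Remaining Implications

Statement ii) clearly implies iii). Suppose now that i) fails. By Lemma 4, there are sets $C_j\in\sigma(\eta_{\theta_j})$ such that $x\mapsto(\mathbf 1_{C_j}(x))_j$ maps onto $\{0,1\}^{\mathbb N}$.

Let $A_1,A_2,\dots$ enumerate the finite unions of dyadic intervals in $[0,1)$. The Borel set

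$$\{(t,x):\ \mathbf 1_{C_j}(x)=\mathbf 1_{A_j}(t)\text{ for all }j\}$$

has a nonempty section at every $t\in[0,1)$. By the Jankov–von Neumann theorem [16, Th. 18.1], it has a Lebesgue measurable selection. After a change on a null set, we obtain a Borel map $\psi:[0,1)\to\mathcal X$ such that $\mathbf 1_{C_j}(\psi(t))=\mathbf 1_{A_j}(t)$ for all $j$ and almost all $t$.

Let $\lambda$ be the image of Lebesgue measure under $\psi$. It is non-atomic, because the $A_j$ separate points. For every Borel set $A\subset\mathcal X$,

$$\inf_j\lambda(A\,\triangle\,C_j)=\inf_j\mathrm{Leb}\big(\psi^{-1}(A)\,\triangle\,A_j\big)=0.$$

Consider the model $X\sim\lambda$, $Y=1+\mathbf 1_A(X)$. By Fano's inequality, $I(X;Y|\eta_{\theta_j}(X))$ is at most the binary entropy of $\lambda(A\triangle C_j)$. So this model lies in $\overline{\mathcal P}_\Theta$, and it has $H^*\le\log2$.

Apply Theorem 1 with this $\lambda$ and with $\nu$ uniform on $\{e_1,e_2\}$. For every weakly consistent scheme, it gives such a model on which $\limsup_nB_n=\infty$ a.s. Thus iii) fails. ∎

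### D. Proof of Corollary 2

Let $X$ be uniform on $[0,1]^d$, and let $Y_j-1$ be the $j$-th base-$M$ digit of its first coordinate. For every Borel set $C$ and every label $y$,

$$\mathbb P(X\in C,\,Y_j=y)-\mathbb P(X\in C)/M\to0\quad\text{as }j\to\infty.$$

This follows by approximating $C$ with finite unions of $M$-adic boxes. Since $\mathcal C_\Theta$ is totally bounded, the convergence is uniform over $C\in\mathcal C_\Theta$. Hence

$$\sup_\theta\mathbb E\,\big|\mathbb P(Y_j=y\,|\,\eta_\theta(X))-1/M\big|\to0.$$

As $Y_j$ is a function of $X$, we conclude that

$$\inf_\theta I(X;Y_j|\eta_\theta(X))=\inf_\theta H(Y_j|\eta_\theta(X))\to\log M.\qquad∎$$

## Appendix D. Proof of Theorem 4

Statement ii) clearly implies i).

Assume i), and define

$$F_{t,N}=\{p\in\mathcal P_\lambda:\ \mathbb P_p(B_n\le t\text{ for all }n\ge N)\ge1/2\}.$$

This is the intersection, over $N'\ge N$, of the sets defined in the same way with $N\le n\le N'$. Each of those is closed by Lemma 2 a), so $F_{t,N}$ is closed.

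If $p\in F_{t,N}$, weak consistency gives a subsequence along which $R_n\to0$ a.s. Lemma 1 b) then gives $H^*\le t$. If $b(p)<t$, then $p\in F_{t,N}$ for some $N$. This proves iii).

Assume iii). For each rational $t>0$ and each closed set $F$ in the corresponding cover, put $h_n=t$ if some $p'\in F$ satisfies

$$\max_{j\le n}\Big\|\hat{\mathbb E}[\mathbf 1_{D_j}(X)e_Y]-\int_{D_j}p'\,d\lambda\Big\|_\infty\le n^{-1/3},$$

and put $h_n=\infty$ otherwise.

Let $\mu$ be any model, with any input law, and suppose that $h_n=t$ infinitely often. Compactness of $F$ and the law of large numbers give $p'\in F$ with $\mathbb E[\mathbf 1_{D_j}(X)e_Y]=\int_{D_j}p'\,d\lambda$ for all $j$. Then $\mu$ is the model $p'$, so $H^*(\mu)\le t$. Thus $h_n$ is a certificate.

If $\mu\in F$, then a.s. $h_n=t$ for all large $n$, by Hoeffding's inequality and the Borel–Cantelli lemma. Apply Lemma 3 to these countably many certificates. The resulting scheme has $\limsup_nB_n\le t$ a.s. for every rational $t>b(p)$, which proves ii). ∎

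## Appendix E. Proof of Lemma 1

Relative entropy is jointly lower semicontinuous under weak convergence on a Polish space [17]. Hence mutual information is weakly lower semicontinuous in the joint law. Also, $I(P;P)=H(P)$ for every random element $P$ of $\mathcal P(\mathcal Y)$, including the case $H(P)=\infty$.

For a), let $P_j\sim\nu_j$ and $P\sim\nu$. Then $(P_j,P_j)$ converges in law to $(P,P)$, and the claim follows.

For b), put $P=p(X)$ and $Q_n=v_n(\cdot|U_n)$. By Pinsker's inequality, $(P,Q_n)$ converges in law to $(P,P)$. By data processing,

$$\liminf B_n\ge\liminf I(P;Q_n)\ge H(P).\qquad∎$$
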